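# Statistical Leverage Scores of Matérn Kernels in Nearly Linear Time, for Arbitrary Data in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method for kernel ridge regression (KRR) is accurate when its landmarks are drawn according to the statistical leverage scores. General algorithms for this step slow down polynomially as the statistical dimension $d_{stat}$ grows. Chen and Yang (2021) obtained nearly linear time for Matérn kernels through density estimation, with an asymptotic guarantee for low-dimensional inputs that have a Lipschitz density. We remove the assumptions on the inputs and on the dimension. For a Matérn kernel of any fixed smoothness $\nu$ and any $n$ points in $\mathbb R^d$, we compute overestimates of all leverage scores with sum $\widetilde O(d_{stat})$ in time $\widetilde O(nd+nd^{2(\lceil\nu\rceil-1)})$. The hidden factors do not depend on $d$. For the Laplace kernel the time is nearly that of reading the data. For $\nu<1$ we also prove that an explicit local density formula gives every leverage score, for every input distribution in every dimension, up to a factor $O(\log^\nu(e+d_{stat}))$. This factor is optimal. For $\nu>1$, two points with the same distances to the data can have scores that differ by a factor of order $n$.

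## 1. Introduction

Kernel ridge regression on $n$ inputs in $\mathbb R^d$ requires solving a linear system in the $n\times n$ kernel matrix $K_n$. The Nyström method replaces $K_n$ by a low-rank matrix built from a few columns, called landmarks. If the landmarks are sampled by their statistical leverage scores, about $d_{stat}\log d_{stat}$ of them suffice, where $d_{stat}$ is the sum of the scores. The scores, however, are defined through the very inverse that one hopes to avoid. We ask whether the geometry of the inputs yields an equally useful sampling distribution at a cost that does not depend on $d_{stat}$.

### 1.1 Related Works

Alaoui and Mahoney (2015) introduced ridge leverage scores for the Nyström method. Recursive-RLS (Musco and Musco, 2017) selects landmarks with $\widetilde O(nd_{stat})$ kernel evaluations and $\widetilde O(nd_{stat}^2)$ further operations. BLESS (Rudi et al., 2018) takes time $\widetilde O(\min\{n,1/\lambda\}\,d_{stat}^2)$, where $\lambda$ is the regularization parameter. Both apply to every kernel, and both become cubic when $d_{stat}$ is nearly $n$. This happens for Matérn kernels on well-separated, high-dimensional data with $\lambda\asymp 1/n$.

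A second line of work uses the form of the kernel. Pauwels et al. (2018) related population leverage scores to the input density as $\lambda\to0$. Chen and Yang (2021) proved a relation of this kind for empirical scores, and combined it with fast density estimation to obtain an $\widetilde O(n)$ algorithm. Their guarantee is asymptotic. It concerns interior points of a Lipschitz density, with $d$ fixed or slowly growing. Nearly linear factorizations of kernel matrices are also available (Schäfer et al., 2021), for homogeneously spread points and with a cost exponential in $d$. Lederer et al. (2019) bound posterior variances from above by counting nearby inputs.

To our knowledge, even for the Laplace kernel, no earlier algorithm selects $\widetilde O(d_{stat})$ landmarks with a spectral guarantee on arbitrary data in time $\widetilde O(n\,\mathrm{poly}(d))$.

### 1.2 Our Contribution

Our main result, Theorem 2, gives such an algorithm for every Matérn kernel. Its running time is $\widetilde O(nd)$ for $\nu\le1$, $\widetilde O(nd^2)$ for $\nu=3/2$, and $\widetilde O(nd^4)$ for $\nu=5/2$. It needs no assumption on the distribution, separation, diameter or intrinsic dimension of the inputs, or on the bandwidth.

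Our second result determines how far the density itself can be trusted. For an input distribution $P$ and open balls $B(x,r)$, put
$$
\widetilde G_\lambda(x)=\max_{0<r\le1}\ \min\Big\{\frac{r^{2\nu}}{\lambda},\ \frac1{P(B(x,r))}\Big\}.\tag{1}
$$
If $P$ has a density $p$ that is continuous and positive at $x$, then for small $\lambda$ this is approximately proportional to $p(x)^{-2\nu/(2\nu+d)}$, the rule of thumb of Chen and Yang. But (1) makes sense for every $P$, including an empirical measure. For $\nu<1$, Theorem 4 shows that it equals the rescaled leverage score up to a factor $O(\log^\nu(e+d_{stat}))$, uniformly in $d$. Theorem 7 shows that this factor cannot be improved and that no such formula exists for $\nu>1$.

Several ingredients are borrowed.

- Piecewise polynomial approximation as a tool for eigenvalue bounds goes back to Birman and Solomyak (1967).
- We split the data into well-separated hierarchies in the manner of Mendel and Naor (2007).
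- Tree-structured covariances and their fast inversion are standard (Ambikasaran and Darve, 2013; Katzfuss, 2017), as is estimating posterior variances by simulation (Papandreou and Yuille, 2010).
- Our simulator combines random Fourier features (Rahimi and Recht, 2007) with recursive tensor sketching (Ahle et al., 2020; Rakhshan and Rabusseau, 2020).
- The optimal radius in (1) is a variant of the critical radius for Schrödinger operators (Shen, 1995) and of the radius used in facility location (Mettu and Plaxton, 2003; Bădoiu et al., 2005).

The new step is to compare these constructions with $d_{stat}$ without any loss depending on the dimension.

## 2. Background and Problem Formulation

The letters $c,C$ denote positive constants that depend only on $\nu$ and may change from line to line. We take $n\ge2$ and $0<\lambda\le1$, and write
$$\tau=n\lambda,\qquad L=\log(4n/\lambda).$$
The notation $\widetilde O(\cdot)$ hides a factor $CL^C$. Running times count operations on real numbers, including floors, elementary functions, and uniform or Gaussian draws. For a kernel or matrix $A$, we write $A[Q]$ for its matrix on the inputs indexed by $Q$.

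### 2.1 Matérn kernels and kernel ridge regression

The bandwidth can be absorbed into the inputs. Let $\Gamma_t(x,y)=e^{-t\|x-y\|^2}$. The Matérn kernel with smoothness $\nu>0$ is the mixture
$$
K(x,y)=\int_0^\infty\Gamma_t(x,y)\,\psi(t)\,dt,\qquad \psi(t)=c_\nu\,t^{-1-\nu}e^{-1/(4t)},\tag{2}
$$
where $c_\nu$ makes $\psi$ a probability density. The case $\nu=1/2$ is the Laplace kernel $e^{-\|x-y\|}$. Let $\mathbb H$ be the reproducing kernel Hilbert space (RKHS) of $K$, and let $\phi(x)=K(x,\cdot)$.

Suppose $y_i=f^*(x_i)+\varepsilon_i$, where the noise is centered and uncorrelated with a common variance. KRR has fitted values $K_n(K_n+\tau I)^{-1}y$. The leverage scores and the statistical dimension are
$$
\ell_i=\big[K_n(K_n+\tau I)^{-1}\big]_{ii},\qquad d_{stat}=\sum_{i=1}^n\ell_i.
$$
Since $\|K_n\|\le n$, we have $1/(n+\tau)\le\ell_i\le1/\tau$. In particular $d_{stat}\ge1/2$. The same bounds show that uniform sampling handles the excluded case $\lambda>1$.

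### 2.2 Nyström methods with importance subsampling

For a column selection matrix $S$, the Nyström approximation is $\widetilde K_n=K_nS(S^TK_nS)^\dagger S^TK_n$. Overestimates of the scores are enough for it to be accurate.

**Theorem 1** (Musco and Musco, 2017, Theorem 3). *Let $\widehat\ell_i\ge\ell_i$ for all $i$, and let $0<\delta<1/8$. Select each column independently with probability $p_i=\min\{1,16\,\widehat\ell_i\log(\sum_j\widehat\ell_j/\delta)\}$. With probability at least $1-\delta$, at most $2\sum_ip_i$ columns are selected and $\widetilde K_n\preceq K_n\preceq\widetilde K_n+\tau I$.*

### 2.3 Leverage scores as prediction errors

Minimizing a quadratic gives the well-known identity
$$
\ell_i=\min_{h\in\mathbb R^n}\ \tau^{-1}(e_i-h)^TK_n(e_i-h)+\|h\|^2.\tag{3}
$$
Thus $\tau\ell_i$ is the smallest mean squared error with which a signal of covariance $K_n$ can be linearly recovered at $x_i$ under noise of variance $\tau$.

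More generally, let $P$ be a Borel probability measure on $\mathbb R^d$, and let $\Sigma=\int\phi\otimes\phi\,dP$. The rescaled leverage score is $G_\lambda(x)=\langle\phi(x),(\Sigma+\lambda)^{-1}\phi(x)\rangle$, and $d_{stat}=\int G_\lambda\,dP$. For the empirical measure, $G_\lambda(x_i)=n\ell_i$. Writing $\|m\|_K=\|\int\phi\,dm\|_{\mathbb H}$ for a signed measure $m$, we have
$$
G_\lambda(x)=\min_{w\in L^2(P)}\Big\{\frac{\|\delta_x-wP\|_K^2}{\lambda}+\|w\|_{L^2(P)}^2\Big\}
=\max_{0\ne f\in\mathbb H}\frac{f(x)^2}{\int f^2dP+\lambda\|f\|_{\mathbb H}^2}.\tag{4}
$$

## 3. Leverage Score Approximation via Multiscale Smoothing

We first describe the algorithm and its cost, and then state the guarantees. Their proofs are in the appendix.

### 3.1 The proposed algorithm and a heuristic derivation

By (3), the errors of any linear smoother overestimate the leverage scores. We therefore look for a fast smoother whose total error is nearly optimal. Set
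$$
q=\lceil\nu\rceil-1,\qquad R_k=2^{-k},\qquad J=\Big\lceil\frac{\log_2(1/\lambda)}{2\nu}\Big\rceil,
$$
so that $R_J^{2\nu}\le\lambda$ and $J+1\le CL$.

Lemma 10 divides $[n]$ into $O(\log n)$ *groups*. Each group has nested partitions into *cells* of levels $k=0,\dots,J$. For some $\alpha\le CL^{5/2}$, they satisfy:

> **(S)** Cells of level $k$ have diameter at most $R_k$. Distinct cells of level $k$ in the same group are at distance more than $R_k/\alpha$.

For a cell $Q$ of level $k$, choose one of its inputs as a center $x_Q$, and put $u_i=(x_i-x_Q)/R_k$ for $i\in Q$. Define
$$
(T_Q)_{ij}=R_k^{2\nu}\,\kappa(u_i,u_j),\qquad
\kappa(u,u')=\big(1+\langle u,u'\rangle+\|u\|^2\|u'\|^2\big)^q,\tag{5}
$$
for $i,j\in Q$, with zeros elsewhere. Let $T$ be the sum of the $T_Q$ over all groups, levels and cells. Our smoother is $H=T(T+\tau I)^{-1}$.

**Algorithm 1: Overestimation of the leverage scores**

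1. Construct the groups and cells (Lemma 10).
2. Compute an implicit factorization of $T+\tau I$ (Lemma 14).
3. Repeat $O(\log n)$ times: draw a random vector $g\in\mathbb C^n$ with covariance close to $K_n$ (Lemmas 9 and 15), draw $\varepsilon\sim N(0,\tau I)$, and record
$$Y_i=\tau^{-1}\big|g_i-(H(g+\varepsilon))_i\big|^2+1/n,\qquad i\in[n].$$
4. Return $\widehat\ell_i$, equal to twice the median-of-means estimate of $\mathbb EY_i$.

We do not need $T$ to approximate $K_n$ spectrally, because the total error of $H$ is a trace. After the signal is decomposed by scale, this trace is bounded by terms that involve one cell at a time. The correlations between cells drop out, and what remains is the sum of the statistical dimensions of the matrices $T_Q$.

To compare this sum with $d_{stat}$, we replace each $T_Q$ by a Gaussian kernel matrix and shrink the bandwidth until different cells no longer interact. Shrinking the bandwidth can only increase the statistical dimension. By (S), a polylogarithmic shrinkage suffices. By (2), the weight of the narrower Gaussians in $K$ is smaller by only a polylogarithmic factor. We never count neighboring cells, and so no factor exponential in $d$ appears.

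### 3.2 Computational complexity

Step 1 uses a random projection and sorting, and costs $\widetilde O(nd)$. Each $T_Q$ has rank at most $D=(d+2)^q$, so nested Woodbury updates carry out Step 2 in time $\widetilde O(nD^2)$. Each repetition of Step 3 costs $\widetilde O(nd+nD)$. No step involves a matrix of order $d_{stat}$.

### 3.3 Theoretical results

**Theorem 2** (Leverage score overestimates). *Fix $\nu>0$. For any $d\ge1$, any $x_1,\dots,x_n\in\mathbb R^d$ and any $\lambda\in(0,1]$, Algorithm 1 runs in time*
$$\widetilde O\big(nd+nd^{2(\lceil\nu\rceil-1)}\big).$$
*With probability at least $1-1/n$, its output satisfies*
$$
\widehat\ell_i\ge\ell_i\ \text{ for all } i,\qquad\sum_{i=1}^n\widehat\ell_i\le CL^{4+6\nu}\,d_{stat}.
$$

**Corollary 3** (Nyström approximation). *Let $0<\epsilon\le1$. Run Algorithm 1 with $\epsilon\lambda$ in place of $\lambda$, also in the definition of $L$, and sample as in Theorem 1. With probability at least $1-1/n-\delta$, this selects $\widetilde O(\epsilon^{-1}d_{stat}\log(1/\delta))$ landmarks and*
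$$\widetilde K_n\preceq K_n\preceq\widetilde K_n+\epsilon\tau I.$$
*On this event, for every $f^*$, the expected in-sample risk of KRR with $\widetilde K_n$ is at most $(1+\epsilon)^2$ times that of exact KRR.*

For rough kernels, the individual scores have an explicit description.

**Theorem 4** (Dimension-free density formula). *Fix $0<\nu<1$. For every $d$, every Borel probability measure $P$ on $\mathbb R^d$, every $\lambda\in(0,1]$ and every $x\in\mathbb R^d$,*
$$
\frac c\Lambda\,\widetilde G_\lambda(x)\ \le\ c\,\widetilde G_{\Lambda\lambda}(x)\ \le\ G_\lambda(x)\ \le\ C\,\widetilde G_\lambda(x),
\qquad\Lambda=\log^\nu(e+d_{stat}).
$$

The upper bound follows from local averaging. If constants may depend on $d$, a lower bound follows by inserting a bump function into (4), as in local nondeterminism (Pitt, 1978). The content of the theorem is that the loss depends on neither $d$ nor $n$.

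**Corollary 5** (Pointwise approximation). *Fix $0<\nu<1$. In time $\widetilde O(nd)$ one can compute numbers $\bar\ell_i$ such that, with probability at least $1-1/n$, we have $c\,\ell_i\le\bar\ell_i\le CL^{6\nu}\ell_i$ for all $i$.*

Theorem 4 also ties kernel PCA to clustering. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, let $\rho(x,y)=\min\{1,\|x-y\|\}^\nu$, and put
$$
\mathrm{PCA}_k=\sum_{j>k}\sigma_j,\qquad \mathrm{CL}_k=\inf_{Z\subset\mathbb R^d,\ |Z|\le k}\int\rho(x,Z)^2\,dP(x).
$$
For the Laplace kernel, $\mathrm{CL}_k$ is the $k$-median cost with distances truncated at one.

**Corollary 6** (Kernel PCA and clustering). *Fix $0<\nu<1$. For every $d$, $P$ and $k\ge1$,*
$$
\mathrm{PCA}_k\le C\,\mathrm{CL}_k,\qquad \mathrm{CL}_{\lceil Ck\rceil}\le C\log^\nu(e+k)\,\mathrm{PCA}_k.
$$

## 4. Examples Showing Sharpness

A radial density estimate at $x$, whatever its bandwidth, uses only the distances from $x$ to the inputs. The following examples limit every approximation based on those distances.

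**Theorem 7.**

*(a) Let $0<\nu<1$ and $n=2^d$, with $d$ large. There are two $n$-point data sets that contain $0$ and have the same distances from $0$, but whose leverage scores at $0$, for $\lambda=n^{-1/2}$, differ by a factor at least $c\log^\nu n$. One of them satisfies*
$$\widetilde G_\lambda(0)\ge c\log^\nu(n)\,G_\lambda(0),\qquad \mathrm{CL}_{k^2}\ge c\log^\nu(k)\,\mathrm{PCA}_k\quad\text{for }k=\lfloor n^{1/4}\rfloor.$$

*(b) Let $\nu>1$ and let $n\ge3$ be odd. There are two such data sets in $\mathbb R$, and a value of $\lambda$, for which the scores at $0$ differ by a factor at least $cn$.*

*Proof.* (a) The first data set is the cube $\{0,d^{-1/2}\}^d$. We use the entropy bound $\sum_{j\le d/32}\binom dj\le2^{d/4}$.

The integral operator of $\Gamma_t$ on the cube is diagonal in the Walsh basis. The eigenvalue indexed by $A\subseteq[d]$ is $\beta^{|A|}(1-\beta)^{d-|A|}$, where $\beta=(1-e^{-t/d})/2\le t/(2d)$. By Markov's inequality, the eigenvalues with $|A|>d/32$ sum to at most $\min\{1,16t/d\}$. Integrating against $\psi$ gives $\mathrm{PCA}_k\le Cd^{-\nu}$. By symmetry,
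$$G_\lambda(0)=d_{stat}\le k+\mathrm{PCA}_k/\lambda\le Cd^{-\nu}/\lambda.$$

Two vertices in a ball of radius $1/12$ have Hamming distance at most $d/36$. Hence every such ball has mass at most $n^{-3/4}$. It follows that $\widetilde G_\lambda(0)\ge c/\lambda$ and $\mathrm{CL}_{k^2}\ge c$.

The second data set replaces each vertex $x$ by $\|x\|e_1$. On this line the RKHS is the Sobolev space $H^{\nu+1/2}(\mathbb R)$. Take a fixed smooth $f$ supported in $(-1/12,1/12)$ with $|f|\le f(0)=1$. Then (4) gives $G_\lambda(0)\ge(n^{-3/4}+C\lambda)^{-1}\ge c/\lambda$.

(b) Let $\tau=r^2$ with $r$ small. In the first data set, put half of the other $n-1$ points at $r$ and half at $-r$. Since $\int t\psi(t)\,dt<\infty$, we have $K(0,r)=1-ar^2+o(r^2)$ for some $a>0$. Therefore
$$\big\|\phi(0)-\tfrac12(\phi(r)+\phi(-r))\big\|^2=\tfrac32-2K(0,r)+\tfrac12K(0,2r)=o(r^2).$$
Averaging the other points in (3) bounds the score at $0$ by $1/(n-1)+o(1)$ as $r\to0$.

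In the second data set, put all the other points at $r$. Let $f(y)=(1-y/r)\chi(y)$, where $\chi$ is a fixed smooth cutoff with $\chi(0)=1$. Then $\|f\|_{\mathbb H}^2\le C/r^2$, and (4) bounds the score from below by $(1+\tau\|f\|_{\mathbb H}^2)^{-1}\ge c$. ∎

## 5. Conclusion and future work

For every Matérn kernel, leverage-based landmarks can be selected on arbitrary data in time nearly linear in $n$ and polynomial in $d$. For $\nu<1$, the local density determines each score up to a sharp logarithmic factor in every dimension.

These results concern the selection of landmarks. Forming the Nyström factors still takes $n$ kernel evaluations per landmark. We have not optimized the logarithmic overhead in Theorem 2, and we make no claim about practical speed. It remains open whether individual scores can be approximated equally fast for $\nu>1$. The Gaussian kernel is also open, since our proof uses the polynomial tail of $\psi$.

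## References

- T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
- A. Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.
- S. Ambikasaran and E. Darve. An $O(N\log N)$ fast direct solver for partial hierarchically semi-separable matrices. *J. Sci. Comput.*, 2013.
- M. Bădoiu, A. Czumaj, P. Indyk and C. Sohler. Facility location in sublinear time. *ICALP*, 2005.
- M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.
- Y. Chen and Y. Yang. Fast statistical leverage score approximation in kernel ridge regression. *AISTATS*, 2021. arXiv:2103.05238.
- W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
- M. Katzfuss. A multi-resolution approximation for massive spatial datasets. *JASA*, 2017.
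- A. Lederer, J. Umlauft and S. Hirche. Posterior variance analysis of Gaussian processes with application to average learning curves. Preprint, 2019.
- M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.
- R. Mettu and C. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.
- C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017. arXiv:1605.07583.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- G. Papandreou and A. Yuille. Gaussian sampling by local perturbations. *NeurIPS*, 2010.
- E. Pauwels, F. Bach and J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. *NeurIPS*, 2018.
- L. Pitt. Local times for Gaussian vector fields. *Indiana Univ. Math. J.*, 1978.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- B. Rakhshan and G. Rabusseau. Tensorized random projections. *AISTATS*, 2020.
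- A. Rudi, D. Calandriello, L. Carratino and L. Rosasco. On fast leverage score sampling and optimal learning. *NeurIPS*, 2018.
- F. Schäfer, T. Sullivan and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.*, 2021.
- Z. Shen. $L^p$ estimates for Schrödinger operators with certain potentials. *Ann. Inst. Fourier*, 1995.
- L. Trefethen and J. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 2014.

# Appendix

Appendix A collects preliminary facts. Appendix B bounds the total error of the smoother. Appendix C shows how to compute its errors, and proves Theorem 2 and Corollary 3. Appendix D proves Theorem 4 and its corollaries.

## A. USEFUL FACTS

### A.1 Statistical Dimension

For a positive semidefinite matrix $A$, let $\mathcal N(A)=\operatorname{Tr}(A(A+\tau I)^{-1})$. It is additive over diagonal blocks.

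**Lemma 8.** *Let $A,B$ be positive semidefinite.*

1. *$\mathcal N$ is monotone and subadditive. Also $\mathcal N(A)\le\operatorname{Tr}(A)/\tau$, and $\mathcal N(aA)\le a\mathcal N(A)$ for $a\ge1$.*
2. *$\mathcal N(MAM^T)\le\mathcal N(A)$ for every possibly rectangular $M$ with $\|M\|\le1$.*
3. *If $M$ is the kernel matrix of a probability mixture of Gaussian kernels, the entrywise product satisfies $\mathcal N(A\circ M)\ge\mathcal N(A)$.*

*Proof.* For subadditivity, use $\operatorname{Tr}(A(A+B+\tau I)^{-1})\le\mathcal N(A)$ and the same bound for $B$. The rest of parts 1 and 2 follows by comparing eigenvalues.

In part 3, $M_{jl}=\mathbb E\,e^{\sqrt{-1}\langle\omega,x_j-x_l\rangle}$ for a random frequency $\omega$. Thus $A\circ M=\mathbb E[UAU^*]$ for a random diagonal unitary matrix $U$. The function $\mathcal N$ is concave and unitarily invariant, so Jensen's inequality applies. ∎

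### A.2 A Finite Gaussian Mixture

**Lemma 9.** *There is an explicit kernel $K'=\sum_jw_j\Gamma_{t_j}$, with $O(L^2)$ positive weights, such that $\sup|K-K'|\le\lambda/n$ and*
$$
\sum_jw_j\le2,\qquad\sum_{4^{l-1}<t_j\le4^l}w_j\le C4^{-l\nu}\quad(l\ge1).\tag{6}
$$
*In particular, its kernel matrix satisfies $\|K_n-K_n'\|\le\lambda$.*

*Proof.* Substitute $t=e^u$ in (2). The integrand $c_\nu e^{-\nu u}\exp(-e^{-u}/4-\|x-y\|^2e^u)$ is analytic. In the strip $|\operatorname{Im}u|<\pi/3$, its modulus is at most $c_\nu e^{-\nu\operatorname{Re}u}\exp(-e^{-\operatorname{Re}u}/8)$. This bound vanishes at both ends of the strip and has integral $2^\nu$.

By Trefethen and Weideman (2014, Theorem 5.1), the trapezoidal rule with step $\gamma$ therefore has error at most $2^{\nu+1}/(e^{2\pi^2/(3\gamma)}-1)$. Take $\gamma=c/L\le1$, $t_j=e^{j\gamma}$ and $w_j=\gamma t_j\psi(t_j)$. Since $t\psi(t)\le C\min\{t,t^{-\nu}\}$, we may discard the nodes with $|\log t_j|>CL$ and keep the total error below $\lambda/n$. The same inequality gives the second part of (6). The first part follows from $\sum_jw_j=K'(x,x)$. ∎

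### A.3 Separated Hierarchies

A *chain* is a sequence of nested partitions of $[n]$, of levels $0,\dots,J$, whose level-$k$ cells have diameter at most $R_k$. An index $i$ is *padded* in a chain if, for every $k$, its level-$k$ cell contains all $j$ with $\|x_j-x_i\|\le R_k/\alpha$.

**Lemma 10.** *For some $2\le\alpha\le CL^{5/2}$, in time $\widetilde O(nd)$ and with probability at least $1-1/(2n)$, one can construct $O(\log n)$ chains and assign each index to a chain in which it is padded.*

The indices assigned to one chain form a group. Restricting that chain to its group gives (S).

*Proof.* By the Johnson–Lindenstrauss lemma, a scaled Gaussian matrix $A$ with $m=O(\log n)$ rows satisfies
$$\|x_i-x_j\|\le\|A(x_i-x_j)\|\le2\|x_i-x_j\|$$
for all pairs, with probability at least $1-1/(4n)$.

Partition the points $Ax_i$ by nested cubic grids of sides $a_k=R_k/\sqrt m$, with one common shift uniform in $[0,a_0)^m$. The resulting cells have diameter at most $R_k$, and they are found by sorting.

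Accept $i$ if, at every level $k$, the point $Ax_i$ is farther than $a_k/(4m(J+1))$ from every grid hyperplane. A union bound over coordinates and levels shows that $i$ is accepted with probability at least $1/2$. An accepted index is padded with $\alpha=8m^{3/2}(J+1)$. After $\lceil\log_2(4n^2)\rceil$ independent shifts, all indices have been accepted, except with probability $1/(4n)$. ∎

## B. APPROXIMATION PROPERTIES

Assume (S). In Sections B.1 and B.2 we fix a group $\mathcal I$ and consider only its cells.

### B.1 Decomposition of the Feature Map

**Lemma 11.** *There are vectors $\Delta_0(i),\dots,\Delta_{J+1}(i)$, for $i\in\mathcal I$, in a Hilbert space, with the following properties. Let $M_k$ be the Gram matrix of $(\Delta_k(i))_{i\in\mathcal I}$.*

1. *The vectors $\sum_{k=0}^{J+1}\Delta_k(i)$ have Gram matrix $K'[\mathcal I]$.*
2. *$M_k[Q]\preceq CL\,T_Q[Q]$ for every cell $Q$ of level $k\le J$.*
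3. *$\|\Delta_{J+1}(i)\|^2\le CL\lambda$.*

*Proof.* **The polynomial norm.** Let $\|\cdot\|_\kappa$ be the RKHS norm of the kernel $\kappa$ in (5). Its feature map is $\xi(u)^{\otimes q}$, where $\xi(u)=(1,u,\|u\|^2)$. Tensors carry the Frobenius norm. For a tensor $B$ of order $b$,
$$
\big\|\,\|u\|^{2a}\langle B,u^{\otimes b}\rangle\,\big\|_\kappa\le\|B\|\qquad\text{if }a+b\le q,\tag{7}
$$
because $\|u\|^{2a}u^{\otimes b}$ is a block of coordinates of $\xi(u)^{\otimes q}$. For $\|z\|\le2$, the vector $\xi(u+z)$ is the image of $\xi(u)$ under a matrix of norm at most $7$. Hence
$$
\|\pi(\cdot+z)\|_\kappa\le7^q\|\pi\|_\kappa\qquad(\|z\|\le2).\tag{8}
$$

**One Gaussian.** Let $f$ lie in the unit ball of the RKHS $\mathbb H_t$ of $\Gamma_t$, and suppose that $\theta=R\sqrt t\le1$. Fix any $x_0$. Expanding $e^{2\theta^2\langle u,u'\rangle}$ gives a feature map of the Gaussian kernel, and hence the representation
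$$
f(x_0+Ru)=e^{-\theta^2\|u\|^2}\sum_{b\ge0}\frac{(2\theta^2)^{b/2}}{\sqrt{b!}}\langle B_b,u^{\otimes b}\rangle,\qquad\sum_b\|B_b\|^2\le1,
$$
with symmetric tensors $B_b$. Its homogeneous Taylor term of degree $m$ is
$$
f_{x_0,m}(u)=\theta^m\sum_{2a+b=m}\frac{(-1)^a2^{b/2}}{a!\sqrt{b!}}\,\|u\|^{2a}\langle B_b,u^{\otimes b}\rangle.
$$
The derivative of $\|u\|^{2a}\langle B_b,u^{\otimes b}\rangle$ in a direction $z$ is
$$
2a\|u\|^{2a-2}\langle z\otimes B_b,u^{\otimes(b+1)}\rangle+b\|u\|^{2a}\langle B_b,z\otimes u^{\otimes(b-1)}\rangle.
$$
Using (7), we obtain, uniformly in $x_0$ and $d$,
$$
\|f_{x_0,m}\|_\kappa\le C\ \ (m\le q),\qquad
\|\partial_zf_{x_0,q+1}\|_\kappa\le C\|z\|\theta^{q+1},\qquad
|f_{x_0,q+1}(u)|\le C(\theta\|u\|)^{q+1}.
$$

Let $\mathcal T_{x_0}f$ be the Taylor polynomial of $f$ of degree $q$ at $x_0$. Differentiating it with respect to its center gives a telescoping sum, which reduces to
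$$
\frac{d}{ds}\,(\mathcal T_{x_0+sRz}f)(x_0+Ru)=(\partial_zf_{x_0+sRz,\,q+1})(u-sz).
$$
Integrate over $s\in[0,1]$ and use (8). Together with Lagrange's remainder formula, this yields
$$
\begin{aligned}
\|(\mathcal T_{x_0}f)(x_0+R\,\cdot)\|_\kappa&\le C,\\
\|(\mathcal T_{x_0}f-\mathcal T_{x_0'}f)(x_0+R\,\cdot)\|_\kappa&\le C\theta^{q+1}&&\text{if }\|x_0'-x_0\|\le2R,\\
|f(x)-\mathcal T_{x_0}f(x)|&\le C\theta^{q+1}&&\text{if }\|x-x_0\|\le R.
\end{aligned}\tag{9}
$$

**The mixture.** We work in $\bigoplus_j\mathbb H_{t_j}$ and define vectors by their inner products with $F=(f_j)_j$. Let $Q_k(i)$ be the level-$k$ cell containing $i$. Put $A_{-1}(i)=0$ and
$$
\langle A_k(i),F\rangle=\sum_{t_j\le4^k}\sqrt{w_j}\,\big(\mathcal T_{x_{Q_k(i)}}f_j\big)(x_i)\quad(0\le k\le J),\qquad
\langle A_{J+1}(i),F\rangle=\sum_j\sqrt{w_j}\,f_j(x_i).
$$
Set $\Delta_k=A_k-A_{k-1}$. Part 1 holds by telescoping.

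Since $q+1\ge\nu$, the bounds (6) give, for $0\le k\le J$,
$$
\sum_jw_j\min\{1,t_j4^{-k}\}^{q+1}\le C\sum_{l=0}^k4^{-l\nu}4^{(l-k)(q+1)}+C4^{-k\nu}\le CL\,R_k^{2\nu}.\tag{10}
$$

Let $Q$ have level $k\ge1$, and let $\|F\|\le1$. The center of its parent is within $2R_k$ of $x_Q$. On $Q$, the function $i\mapsto\langle\Delta_k(i),F\rangle$ is a polynomial $\pi_F$ evaluated at $u_i$. Apply (9) with $R=R_k$. Its second line controls the terms with $t_j\le4^{k-1}$, and its first line controls those with $4^{k-1}<t_j\le4^k$. Cauchy–Schwarz and (10) then give
$$\|\pi_F\|_\kappa^2\le CL\,R_k^{2\nu}.$$
For $k=0$, the same bound follows from the first line of (9) and $\sum_jw_j\le2$. Therefore, for $v\in\mathbb R^Q$,
$$
v^TM_k[Q]v=\sup_{\|F\|\le1}\Big(\sum_{i\in Q}v_i\pi_F(u_i)\Big)^2\le CL\,R_k^{2\nu}\sum_{i,l\in Q}v_iv_l\,\kappa(u_i,u_l).
$$
This is part 2.

For part 3, use the last line of (9) when $t_j\le4^J$, and $|f_j(x)|\le\|f_j\|$ otherwise. Cauchy–Schwarz and (10) bound $\|\Delta_{J+1}(i)\|^2$ by $CLR_J^{2\nu}\le CL\lambda$. ∎

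### B.2 Comparison with the Statistical Dimension

**Lemma 12.** *For each level $k$, $\ \sum_{Q\text{ of level }k}\mathcal N(T_Q)\le C(\alpha^2L)^\nu d_{stat}$.*

*Proof.* Write $R=R_k$. On a cell $Q$, let $U=(\langle u_i,u_j\rangle)_{i,j\in Q}$, and let $U^{\circ b}$ be its entrywise power. Expanding (5) writes $T_Q[Q]$ as a sum of $3^q$ matrices of the form $R^{2\nu}E_aU^{\circ b}E_a$. Here $b\le q$, and $E_a=\operatorname{diag}(\|u_i\|^{2a})$ is a contraction.

Let $E=\operatorname{diag}(e^{\|u_i\|^2})$, so that $\|E\|\le e$. Then
$$
E\,\Gamma_{1/R^2}[Q]\,E=\sum_{b\ge0}\frac{2^b}{b!}\,U^{\circ b},
$$
and every term is positive semidefinite. Parts 1 and 2 of Lemma 8 give
$$
\mathcal N(T_Q)\le C\,\mathcal N\big(R^{2\nu}\Gamma_{1/R^2}[Q]\big).\tag{11}
$$

Now put $t_*=\alpha^2L/R^2$, and define
$$
\psi_*=\int_{t_*}^\infty\psi(t)\,dt\ge c\,t_*^{-\nu},\qquad
\bar K=\frac1{\psi_*}\int_{t_*}^\infty\Gamma_t\,\psi(t)\,dt.
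$$
Since $t_*\ge1/R^2$, the kernel $\bar K$ is the product of $\Gamma_{1/R^2}$ and a probability mixture of Gaussian kernels. By part 3 of Lemma 8, we may replace $\Gamma_{1/R^2}$ by $\bar K$ in (11).

By (S), the entries of $\bar K$ between different cells are at most $e^{-L}\le\lambda/n$. Also $K-\psi_*\bar K$ is a positive semidefinite kernel. Hence
$$
\bigoplus_QR^{2\nu}\bar K[Q]\ \preceq\ R^{2\nu}\bar K[\mathcal I]+\lambda I\ \preceq\ C(\alpha^2L)^\nu K[\mathcal I]+\lambda I.
$$
Apply $\mathcal N$, using $\mathcal N(K[\mathcal I])\le d_{stat}$ and $\mathcal N(\lambda I)\le1\le2d_{stat}$. ∎

### B.3 The Total Error of the Smoother

For $i\in[n]$, let $h_i=He_i$ and $v_i=e_i-h_i$, and define
$$
s_i=\tau^{-1}v_i^TK_n'v_i+\|h_i\|^2+1/n.\tag{12}
$$

**Proposition 13.** *Under (S), $s_i\ge\ell_i$ for all $i$, and $\sum_is_i\le CL^{4+6\nu}d_{stat}$.*

*Proof.* Since $0\preceq H\preceq I$, we have $\|v_i\|\le1$. The first claim follows from (3) and $\|K_n-K_n'\|\le\tau/n$.

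The matrix $H$ is block diagonal over the groups, so restrict all matrices to one group $\mathcal I$. Let $T^{(k)}$ be the sum of the $T_Q$ of level $k$. We have $(I-H)^2\preceq\tau(T+\tau I)^{-1}$ and $H^2\preceq H$. Therefore
$$
\sum_{i\in\mathcal I}s_i\le\operatorname{Tr}\big((T+\tau I)^{-1}K'[\mathcal I]\big)+\sum_{k=0}^J\mathcal N(T^{(k)})+1.
$$

By Lemma 11 and Cauchy–Schwarz, $K'[\mathcal I]\preceq(J+2)\sum_{k=0}^{J+1}M_k$. For $k\le J$ we have $T\succeq T^{(k)}$, and $(T^{(k)}+\tau I)^{-1}$ is block diagonal over the cells of level $k$. Thus
$$
\operatorname{Tr}\big((T+\tau I)^{-1}M_k\big)\le\sum_{Q\text{ of level }k}\operatorname{Tr}\big((T_Q[Q]+\tau I)^{-1}M_k[Q]\big)\le CL\,\mathcal N(T^{(k)}).
$$
For $k=J+1$, the corresponding trace is at most $\operatorname{Tr}(M_{J+1})/\tau\le CL$.

Lemma 12 and $\alpha^2L\le CL^6$ now give
$$
\sum_{i\in\mathcal I}s_i\le CL^2\Big(1+\sum_{k=0}^J\mathcal N(T^{(k)})\Big)\le CL^{3+6\nu}d_{stat}.
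$$
Summing over the $O(\log n)$ groups completes the proof. ∎

## C. COMPUTATION

### C.1 Applying the Smoother

**Lemma 14.** *Let $D=(d+2)^q$. After $O(ndL+nD^2L^2)$ operations of preprocessing, $H$ can be applied to a vector in $O(nDL)$ operations.*

*Proof.* Since $H=I-\tau(T+\tau I)^{-1}$, it suffices to apply the inverse. Start from the explicit features $\xi(u_i)^{\otimes q}$, and use a QR factorization when $|Q|<D$. This writes $T_Q[Q]=V_QV_Q^T$, with at most $\min\{|Q|,D\}$ columns, in time $O(|Q|(d+D^2))$.

Define $A_Q=B_Q+V_QV_Q^T$. Here $B_Q=\tau I$ at level $J$, and otherwise $B_Q$ is the direct sum of the $A_{Q'}$ over the children $Q'$ of $Q$. Then $T+\tau I$ is the direct sum of the $A_Q$ of level $0$. With $Z_Q=B_Q^{-1}V_Q$, the Woodbury identity reads
$$
A_Q^{-1}=B_Q^{-1}-Z_Q(I+V_Q^TZ_Q)^{-1}Z_Q^T.
$$

Store $Z_Q$ and the middle inverse, working from the finest level upward. Applying $A_Q^{-1}$ takes one application of $B_Q^{-1}$ and $O(|Q|D)$ further operations, hence $O(|Q|DL)$ in all. Computing the stored matrices takes $O(|Q|D^2L)$ operations. Finally, $\sum_Q|Q|=n(J+1)$. ∎

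### C.2 Simulating the Signal

A single random Fourier feature has the right covariance, but its fourth moments can be too large. We build $p^p$ frequencies from $p^2$ independent ones, and contract them recursively.

**Lemma 15.** *Let $t>0$ and $p=\lceil L\rceil$. In time $O(n(p^2d+p^4))$ one can sample a centered vector $g\in\mathbb C^n$ such that, for every $v\in\mathbb R^n$ with $\|v\|\le1$,*
$$
\mathbb E|v^Tg|^2=v^T\Gamma_tv,\qquad\mathbb E|v^Tg|^4\le C(v^T\Gamma_tv+\lambda)^2.
$$
*Here $\Gamma_t$ stands for the kernel matrix on $x_1,\dots,x_n$.*

*Proof.* Draw independent $\omega_{k,l}\sim N(0,(2t/p)I_d)$ for $k,l\in[p]$, and put
$$\zeta_k(x)=p^{-1/2}\big(e^{\sqrt{-1}\langle\omega_{k,l},x\rangle}\big)_{l\in[p]}.$$
Let $b_0=b_p=1$, and let $b_k=p$ otherwise. Draw independent matrices $W_k$ of size $b_k\times pb_{k-1}$, with independent $N(0,1/b_k)$ entries. Define
$$
z_0(x)=1,\qquad z_k(x)=W_k\big(z_{k-1}(x)\otimes\zeta_k(x)\big),\qquad g_i=z_p(x_i).
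$$
This has the stated cost, and $\mathbb Eg=0$.

**Removing the matrices.** Let
$$S_k=\Big\|\sum_iv_i\,z_k(x_i)\otimes\zeta_{k+1}(x_i)\otimes\dots\otimes\zeta_p(x_i)\Big\|^2,$$
so that $S_p=|v^Tg|^2$. Condition on the frequencies and on $W_1,\dots,W_{k-1}$. Then $S_k=\|W_kX\|_F^2$ for a fixed complex matrix $X$ with $\|X\|_F^2=S_{k-1}$.

Diagonalizing $\operatorname{Re}(XX^*)$ writes $S_k$ as a combination of independent $\chi^2_{b_k}/b_k$ variables, with nonnegative weights that sum to $S_{k-1}$. So its conditional mean is $S_{k-1}$, and its conditional second moment is at most $(1+2/b_k)S_{k-1}^2$. It follows that
$$\mathbb ES_p=\mathbb ES_0,\qquad\mathbb ES_p^2\le3e^2\,\mathbb ES_0^2.$$

**Averaging over the frequencies.** For $\mathbf l\in[p]^p$, let $\omega_{\mathbf l}=\sum_k\omega_{k,l_k}$, which has law $N(0,2tI_d)$. Let $\Phi(\omega)=|\sum_iv_ie^{\sqrt{-1}\langle\omega,x_i\rangle}|^2\le n$. Then
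$$S_0=p^{-p}\sum_{\mathbf l}\Phi(\omega_{\mathbf l}),\qquad\mathbb ES_0=v^T\Gamma_tv.$$

Put $f=\Phi+\lambda\le2n$ and $\mu=v^T\Gamma_tv+\lambda\ge\lambda$. If $\mathbf l$ and $\mathbf l'$ agree in $j$ positions, then $\omega_{\mathbf l}$ and $\omega_{\mathbf l'}$ are jointly Gaussian with correlation $\theta=j/p$. Gaussian hypercontractivity (Nelson, 1973) states that $\mathbb Ef(\omega_{\mathbf l})f(\omega_{\mathbf l'})\le(\mathbb Ef^{1+\theta})^{2/(1+\theta)}$. Since $\mathbb Ef^{1+\theta}\le\mu(2n)^\theta$,
$$
\mathbb Ef(\omega_{\mathbf l})f(\omega_{\mathbf l'})\le\mu^2(2n/\lambda)^{2\theta}\le\mu^2e^{2j}.
$$
For independent uniform $\mathbf l,\mathbf l'$, the number $j$ is binomial with parameters $p$ and $1/p$. Hence
$$\mathbb ES_0^2\le\mu^2\big(1+(e^2-1)/p\big)^p\le C\mu^2.\qquad∎$$

### C.3 Proof of Theorem 2

Condition on the success of Lemma 10. In Step 3, take $g=\sum_j\sqrt{w_j}\,g^{(j)}$, where the $g^{(j)}$ are independent outputs of Lemma 15 with $t=t_j$. Then
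$$Y_i=\tau^{-1}|v_i^Tg-h_i^T\varepsilon|^2+1/n,$$
so $\mathbb EY_i=s_i$ by (12).

Independent centered complex variables satisfy $\mathbb E|\sum_jX_j|^4\le\sum_j\mathbb E|X_j|^4+3(\sum_j\mathbb E|X_j|^2)^2$. Using Lemma 15, $\sum_jw_j\le2$ and $\lambda=\tau/n$, we obtain
$$
\mathbb E|v_i^Tg-h_i^T\varepsilon|^4\le C\big(v_i^TK_n'v_i+\lambda+\tau\|h_i\|^2\big)^2=C\tau^2s_i^2.
$$
Thus $\mathbb EY_i^2\le Cs_i^2$.

By Chebyshev's inequality, the mean of a sufficiently large constant number of copies lies in $[s_i/2,3s_i/2]$ with probability at least $3/4$. The median of $O(\log n)$ such means lies there with probability at least $1-1/(2n^2)$. A union bound, including the failure probability of Lemma 10, gives $s_i\le\widehat\ell_i\le3s_i$ for all $i$ with probability at least $1-1/n$.

Proposition 13 now gives the two inequalities of the theorem. Lemmas 9, 10, 14 and 15 give the running time. ∎

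### C.4 Proof of Corollary 3

Replacing $\lambda$ by $\epsilon\lambda$ multiplies the statistical dimension by at most $1/\epsilon$. Theorems 1 and 2 therefore give the number of landmarks and the spectral bound.

The bias vector of the approximate fit is
$$
\tau(\widetilde K_n+\tau I)^{-1}f^*=\big[I+(\widetilde K_n+\tau I)^{-1}(K_n-\widetilde K_n)\big]\,\tau(K_n+\tau I)^{-1}f^*,
$$
and the matrix in brackets has norm at most $1+\epsilon$. The variance is an increasing function of the eigenvalues of the kernel matrix, so it does not increase. ∎

## D. THE DENSITY FORMULA

Throughout this appendix, $0<\nu<1$. The function $\rho$ is a metric, and (2) gives
$$
\|\phi(x)-\phi(y)\|^2\le2\int\min\{1,t\|x-y\|^2\}\,\psi(t)\,dt\le C\rho(x,y)^2.\tag{13}
$$

For any $\lambda>0$, define
$$r_\lambda(x)=\max\{r\in(0,1]:\ r^{2\nu}P(B(x,r))\le\lambda\}.$$
The maximum exists by left continuity, and $r_\lambda\ge\min\{1,\lambda^{1/(2\nu)}\}$. Inclusion of balls shows that $r_\lambda$ is 1-Lipschitz. Letting $r$ decrease to $r_\lambda(x)$ gives, for the closed ball,
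$$
r_\lambda(x)^{2\nu}\,P\big(\bar B(x,r_\lambda(x))\big)\ge\lambda\qquad\text{if }r_\lambda(x)<1.\tag{14}
$$
Consequently $\widetilde G_\lambda=r_\lambda^{2\nu}/\lambda$. From (1), $\widetilde G_\lambda/a\le\widetilde G_{a\lambda}\le\widetilde G_\lambda$ for $a\ge1$. We write $\widetilde d_\lambda=\int\widetilde G_\lambda\,dP$ and set $\rho(x,\varnothing)=1$.

### D.1 A Small Set of Centers

The following lemma is a version of the facility location argument of Mettu and Plaxton (2003) and Bădoiu et al. (2005).

**Lemma 16.** *For every $\lambda>0$ there is a set $Z$ with $|Z|\le4\widetilde d_\lambda$ and $\int\rho(x,Z)^2\,dP\le49\lambda\widetilde d_\lambda$.*

*Proof.* Write $r=r_\lambda$. Call $z$ *stable* if $r(z)<1$ and $r\ge r(z)/2$ throughout the ball $B_z=\bar B(z,r(z))$. By (14), a stable point satisfies $\int_{B_z}\widetilde G_\lambda\,dP\ge1/4$. Let $Z$ be a maximal set of stable points whose balls are disjoint. Then $|Z|\le4\widetilde d_\lambda$.

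Let $r(x)<1$. From an unstable point we can move within its ball to a point of less than half the radius. The function $r$ is bounded away from zero, so starting from $x$ this process ends at a stable $z$. It satisfies $\|z-x\|\le2r(x)$ and $r(z)\le r(x)$.

By maximality, $B_z$ meets $B_{z'}$ at some point $y$, for some $z'\in Z$. Stability and the Lipschitz property give $r(z')/2\le r(y)\le2r(z)$. Hence $\|x-z'\|\le7r(x)$, and $\rho(x,Z)^2\le49\,r(x)^{2\nu}$. The last inequality is trivial when $r(x)=1$. Integrating it proves the lemma. ∎

### D.2 Signed Measures on Few Points

For a signed measure $m$, let $\|m\|_\rho$ be the supremum of $\int f\,dm$ over all $f$ with $|f|\le1$ and $|f(x)-f(y)|\le\rho(x,y)$. A function with these properties on a subset of $\mathbb R^d$ extends to all of $\mathbb R^d$, by Lipschitz extension and truncation.

**Lemma 17.** *If $m$ is supported on at most $k$ points, then $\|m\|_\rho\le Ck^3\|m\|_K$.*

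*Proof.* Write $m=\sum_jm_j\delta_{z_j}$ with distinct $z_j$. Let $\omega\sim N(0,I_d)$, $u_j=\langle\omega,z_j\rangle$ and $\widehat m(a)=\sum_jm_je^{\sqrt{-1}\,au_j}$. By (2) and the substitution $a=\sqrt{2t}$,
$$
\|m\|_K^2=\mathbb E\int_0^\infty\big|\widehat m(\sqrt{2t})\big|^2\psi(t)\,dt\ge c\,\mathbb E\,\Xi,\qquad
\Xi=\int_{|a|\ge1}\frac{|\widehat m(a)|^2}{|a|^{1+2\nu}}\,da.\tag{15}
$$

A standard normal variable has modulus below $k^{-2}$ with probability at most $0.8k^{-2}$, and above $2k$ with probability at most $0.25k^{-2}$. So with probability at least $1/3$, all pairs satisfy
$$k^{-2}\|z_j-z_l\|\le|u_j-u_l|\le2k\|z_j-z_l\|.$$
Fix such an $\omega$. Testing $m$ against the real and imaginary parts of $z_j\mapsto e^{\sqrt{-1}\,au_j}$ gives
$$
|\widehat m(a)|\le4k\|m\|_\rho\qquad(|a|\le1).\tag{16}
$$

Let $f$ attain $\|m\|_\rho$. Order the $u_j$ increasingly, and put $\epsilon=1/(8k^2)$. Let $\chi$ be the compactly supported piecewise linear function with the following nodes:

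- it equals $f(z_j)$ at $u_j$;
- it equals $0$ at $\min_ju_j-\epsilon$ and at $\max_ju_j+\epsilon$;
- it equals $0$ at $u_j+\epsilon$ and at $u_{j+1}-\epsilon$ whenever $u_{j+1}-u_j>2\epsilon$.

Then $\|\chi\|_{L^1}\le2k\epsilon=1/(4k)$. The function $\chi$ has at most $2k$ nonconstant pieces, and on a piece of length $s$ it changes by at most $(8k^2s)^\nu$. Integration by parts bounds its Fourier transform by
$$
|\widehat\chi(a)|\le\frac1{|a|}\sum_{\text{pieces}}(8k^2s)^\nu\min\Big\{1,\frac2{s|a|}\Big\}.
$$
Because $0<\nu<1$, we have $\int|a|^{2\nu-1}\min\{1,2/(s|a|)\}^2\,da=Cs^{-2\nu}$. The triangle inequality then gives
$$\Big(\int|\widehat\chi(a)|^2|a|^{1+2\nu}\,da\Big)^{1/2}\le Ck^3.$$

Apply Fourier inversion, using (16) for $|a|\le1$ and Cauchy–Schwarz for $|a|\ge1$:
$$
\|m\|_\rho=\sum_jm_j\chi(u_j)=\frac1{2\pi}\int\widehat\chi(a)\,\widehat m(a)\,da\le\frac1\pi\|m\|_\rho+Ck^3\sqrt\Xi.
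$$
Thus $\|m\|_\rho^2\le Ck^6\,\Xi$ with probability at least $1/3$. The lemma follows from (15). ∎

### D.3 Proof of Theorem 4

**Upper bound.** Let $r=r_\lambda(x)$. If $r=1$, take $w=0$ in (4). Otherwise let $w$ be the indicator of $\bar B(x,r)$ divided by its mass. By (13) and (14), both terms in (4) are at most $Cr^{2\nu}/\lambda$.

**Lower bound.** Let $w$ be optimal in (4). Put
$$m=\delta_x-wP,\qquad V=\lambda G_\lambda(x)=\|m\|_K^2+\lambda\|w\|_{L^2(P)}^2,\qquad k=\lceil4\widetilde d_\lambda\rceil+2\ge3.$$
Add $x$ to the set $Z$ of Lemma 16, so that $|Z|\le k$. Let $m'$ be the image of $m$ under a nearest-point map onto $Z$. By Cauchy–Schwarz,
$$\int|w(y)|\,\rho(y,Z)\,dP(y)\le7\sqrt{V\widetilde d_\lambda}\le4\sqrt{kV}.$$
So both $\|m-m'\|_\rho$ and, by (13), $\|m-m'\|_K$ are at most $C\sqrt{kV}$. Applying Lemma 17 to $m'$ gives
$$
\|m\|_\rho\le Ck^4\sqrt V.\tag{17}
$$
We use this crude bound only on the tail of a test function.

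Fix $r\in(0,1]$. Put $\eta=k^{-4/(1-\nu)}$ and $t_*=r^{-2}\log(1/\eta)\ge1$, and define
$$
\psi_*=\int_{t_*}^{2t_*}\psi(t)\,dt\ge c\,t_*^{-\nu},\qquad
f(y)=\frac1{\psi_*}\int_{t_*}^{2t_*}\Gamma_t(x,y)\,\psi(t)\,dt.
$$
The function $f$ is a section of a kernel with unit diagonal that is dominated by $K/\psi_*$. Cauchy–Schwarz for that kernel gives
$$\Big|\int f\,dm\Big|\le\psi_*^{-1/2}\|m\|_K\le Ct_*^{\nu/2}\sqrt V.$$

Let $f_0=\min\{f,\eta\}$. Since $f$ is $2\sqrt{t_*}$-Lipschitz,
$$|f_0(y)-f_0(y')|\le\min\{\eta,\,2\sqrt{t_*}\,\|y-y'\|\}\le2\eta^{1-\nu}t_*^{\nu/2}\rho(y,y').$$
Also $|f_0|\le\eta\le2\eta^{1-\nu}t_*^{\nu/2}$. As $\eta^{1-\nu}=k^{-4}$, the bound (17) gives $|\int f_0\,dm|\le Ct_*^{\nu/2}\sqrt V$.

The difference $f-f_0$ takes values in $[0,1]$, equals $1-\eta\ge1/2$ at $x$, and vanishes outside $B(x,r)$. Consequently
$$
\frac12\le\Big|\int(f-f_0)\,dm\Big|+\int_{B(x,r)}|w|\,dP\le Ct_*^{\nu/2}\sqrt V+\sqrt{\frac{V\,P(B(x,r))}{\lambda}}.
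$$
Rearranging,
$$
G_\lambda(x)\ge c\min\Big\{\frac{r^{2\nu}}{\lambda\log^\nu k},\ \frac1{P(B(x,r))}\Big\}.
$$
Maximizing over $r$ gives $G_\lambda(x)\ge c\,\widetilde G_{\lambda\log^\nu k}(x)$.

It remains to replace $k$ by $d_{stat}$. Integrating the last bound over $x$ gives $d_{stat}\ge c\,\widetilde d_\lambda/\log^\nu k$. Since $k\le4\widetilde d_\lambda+3$, we obtain $k/\log^\nu k\le C(1+d_{stat})$. Hence $\log^\nu k\le C\Lambda$. The inequalities $\widetilde G_\lambda/a\le\widetilde G_{a\lambda}\le\widetilde G_\lambda$ complete the proof. ∎

### D.4 Proof of Corollary 5

Take the chain to which Lemma 10 assigns $i$. Let $N_k$ be the size of the level-$k$ cell of $i$ in that chain, before restriction to a group. Define
$$
\bar\ell_i=\min\Big\{\frac1\tau,\ \min_{0\le k\le J}\Big(\frac{R_k^{2\nu}}\tau+\frac1{N_k}\Big)\Big\}.
$$
In (3), take $h=0$ or the uniform weights on a cell. With (13), this gives $\ell_i\le C\bar\ell_i$.

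For the converse, let $r=r_\lambda(x_i)$ for the empirical measure. If $\alpha r\ge1$, then $\bar\ell_i\le(\alpha r)^{2\nu}/\tau$. Otherwise, since $R_J\le r$, some level satisfies $\alpha r\le R_k<2\alpha r$. Padding and (14) give $N_k\ge\tau r^{-2\nu}$. In both cases, Theorem 4 and $d_{stat}\le n$ yield
$$
\bar\ell_i\le C\alpha^{2\nu}\,\widetilde G_\lambda(x_i)/n\le C\alpha^{2\nu}\Lambda\,\ell_i\le CL^{6\nu}\ell_i.\qquad∎
$$

### D.5 Proof of Corollary 6

The quantity $\mathrm{PCA}_k$ is the smallest mean squared distance from $\phi(x)$ to a subspace of dimension at most $k$. Taking the span of $\phi(Z)$ and using (13) proves the first inequality.

For the second, let $\mathrm{PCA}_k/k<\lambda\le1$. Then $d_{stat}\le k+\mathrm{PCA}_k/\lambda\le2k$. Integrating Theorem 4 gives $\widetilde d_{\Lambda\lambda}\le Ck$, where $\Lambda\le\log^\nu(e+2k)$. Lemma 16, applied with $\Lambda\lambda$, provides at most $Ck$ centers of cost at most $C\Lambda\lambda k$. Letting $\lambda$ decrease to $\mathrm{PCA}_k/k$ completes the proof. ∎
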